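# Gossip Algorithms for U-statistics over Selective Links

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gossip algorithms for U-statistics move the observations themselves, by swapping them along the links of a network. We ask what happens when a link drops swaps in a way that depends on the data. Such a link cannot bias gossip averaging, but it does bias these algorithms, and we determine by how much on every connected weighted graph. Let $\varphi$ be the potential created by a unit battery placed in the link. Up to universal constants, the worst bias of U1-gossip is $|\varphi(v)|$ at node $v$, and $\|\varphi\|_1/n$ after averaging over the $n$ nodes. For averaged U2-gossip and kernels of variance type it is $(\|\varphi\|_2+\|\varphi\|_2^2)/n$. General bounded kernels can cost a further factor $\sqrt{\ln n}$ in the first term, and no more. We also treat a selective node, and many selective links in a planar grid. The lower bounds come from a no-clustering inequality for controlled exclusion processes.

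**Keywords:** Gossip algorithm, U-statistics, Link failures, Electrical networks, Exclusion process.

## 1. INTRODUCTION

A *selective link* is a link of a communication network that may cancel an exchange, with a probability depending on what would be exchanged. It never alters, copies or loses a value. It may be run by an interested party, or it may simply fail more often when the longer of two records has to travel in its weaker direction. For the averaging algorithm of Boyd et al. (2006) this only causes delay, since the sum of the values is preserved whether or not an exchange takes place. See Khanafer et al. (2013) for adversaries who maximize such delay.

The algorithms of Pelckmans and Suykens (2009) have no such protection. Let each node $v$ hold an observation $Z_v$, and let $h$ be a symmetric kernel with values in $[0,1]$ and $h(z,z)=0$. The targets are

$$U_n(v)=\frac1n\sum_{u}h(Z_v,Z_u),\qquad \bar U_n=\frac1n\sum_vU_n(v), \tag{1}$$

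the second being $(1-1/n)$ times the usual U-statistic. In *U1-gossip* a copy of the sample is stirred by random swaps, and each node compares its own observation with the one visiting it. In *U2-gossip* two copies are stirred, and each node compares its two visitors. Both need the visitors to be uniformly distributed in the long run, and a selective link can sort them. We ask how large a bias results, and which design resists it better.

The GoSta algorithm of Colin et al. (2015, 2026) combines U1-gossip with averaging. It improves on U2-gossip in memory, communication and convergence bounds, for swaps that ignore the data. Work on robust gossip deals with corrupted observations (Van Elst et al. (2025)) or false messages (He et al. (2022); Gaucher et al. (2024)). Azar et al. (1996) study a controller who biases a single random walk.

The closest results come from statistical physics. Bodineau et al. (2010) analyze symmetric exclusion on a ring with one driven bond, which they call a battery. Sadhu et al. (2011) show that on a lattice such a bond creates the density profile of an electric dipole, and identity (4) below is their observation on a general graph. Under exclusion they leave the strength of the dipole undetermined and measure it by simulation. Our main technical step bounds this strength from below, uniformly over all weighted graphs. We also bound the correlation that an adaptive strategy can build between two copies of the sample. Two examples show the range of the results.

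- *Ring.* One selective link causes a bias of order one in both algorithms.
- *Planar grid.* With $k\le n^{2/5}$ selective links, the worst bias of the network average has order $k/\sqrt n$ for U1-gossip and $k^2\ln n/n$ for U2-gossip. One link thus brings the first to the order $n^{-1/2}$ of the sampling error, while the second requires about $n^{1/4}/\sqrt{\ln n}$ links.

Our notation is as follows. The network is a connected graph with $n\ge4$ nodes and rates $c_e>0$ on its links. Let $\mathbf 1_v$ be the unit vector at $v$ and $\mathbf 1$ the all-ones vector. For an oriented link $e=(x,y)$ put $b_e=\mathbf 1_x-\mathbf 1_y$, and define

$$L=\sum_ec_eb_eb_e^T,\qquad P_t=\exp(-tL),\qquad \varphi_e=c_eL^+b_e, \tag{2}$$

where $L^+$ is the pseudoinverse. Then $L\varphi_e=c_eb_e$, $\mathbf 1^T\varphi_e=0$ and $\|\varphi_e\|_\infty\le1$. With the rates as conductances, $\varphi_e$ is the potential of a unit battery in series with $e$. Equivalently, $\varphi_e(v)$ is the current through $e$ when a unit current enters at $v$ and leaves evenly from all nodes. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

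Section 2 sets up the model and splits the motion of the data into a drive and a noise. Section 3 treats $U_n(v)$, then $\bar U_n$, then the grid. Section 4 lists what remains open.

## 2. ASYNCHRONOUS MODEL WITH SELECTIVE LINKS

Each node $v$ has traveling registers $X_t(v)$ and $Y_t(v)$, both initially equal to $Z_v$. U1-gossip uses only $X$. Fix a nonempty set $F$ of selective links and a level $\delta\in(0,1]$.

1. Each link $e$ has a Poisson clock of rate $c_e$ for each register, all clocks being independent.
2. When a clock rings, the two ends of the link swap the corresponding register, unless the swap is cancelled.
3. It is cancelled with probability $\theta_e(t)$ for $X$ and $\theta'_e(t)$ for $Y$. These numbers lie in $[0,\delta]$ and vanish for $e\notin F$.

If each node $x$ wakes at rate one and calls $y$ with probability $a_{xy}/d_x$, then $c_{xy}=a_{xy}/d_x+a_{yx}/d_y$. We allow arbitrary rates. We also work in continuous time, so the two independent calls of U2-gossip are not synchronized.

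A *strategy* is any predictable choice of $\theta,\theta'$. It may depend on the data and on the history of the whole network. The estimates at time $T$ are

$$\hat U_T(v)=\frac1T\int_0^Th(Z_v,X_t(v))\,dt,\qquad \hat U^{(1)}_T=\frac1n\sum_v\hat U_T(v),$$

$$\hat U^{(2)}_T=\frac1{nT}\sum_v\int_0^Th(X_t(v),Y_t(v))\,dt. \tag{3}$$

The means over $v$ can be formed by gossip averaging, and $\hat U^{(1)}_T$ is the quantity that GoSta tracks.

Let $B(v)$ be the supremum of $\limsup_T|\mathbb E\hat U_T(v)-U_n(v)|$ over data, kernels and strategies. Define $B_1$ and $B_2$ likewise from $\hat U_T^{(1)}$ and $\hat U_T^{(2)}$, with target $\bar U_n$. For a process $W_t$ write $\overline{\mathbb E}[W]=T^{-1}\int_0^T\mathbb EW_t\,dt$. Terms $o(1)$ vanish as time grows with the network fixed.

*Proposition 1.* (**Drive and noise**). Let $f$ take values in $[0,1]$. Put $\xi_t(v)=f(X_t(v))$, $\rho=\mathbf 1^T\xi_0/n$ and $\varepsilon_e(t)=\theta_e(t)\,b_e^T\xi_{t-}$. Then

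$$\overline{\mathbb E}[\xi]=\rho\mathbf 1+\sum_{e\in F}\overline{\mathbb E}[\varepsilon_e]\,\varphi_e+o(1). \tag{4}$$

Moreover $\xi_t=P_t\xi_0+D_t+N_t$, where

$$D_t=\sum_{e\in F}\int_0^tP_{t-s}L\varphi_e\,\varepsilon_e(s)\,ds .$$

For every vector $g$,

$$|g^TD_t|\le\Lambda\|g\|_2,\qquad\text{where }\ \Lambda=\delta\sum_{e\in F}\|\varphi_e\|_2 . \tag{5}$$

The variable $g^TN_t$ is the terminal value of a martingale on $[0,t]$ started at zero. Its jumps are at most $2\|g\|_\infty$ in size, and its predictable quadratic variation is at most

$$\int_0^t\sum_ec_e(b_e^TP_rg)^2(b_e^T\xi_{t-r})^2\,dr\le\tfrac12\|g\|_2^2. \tag{6}$$

The same statements hold for $Y$.

*Proof:* A swap on $e$ adds $-b_eb_e^T\xi$ to $\xi$ and has intensity $c_e(1-\theta_e)$. Hence

$$d\xi_t=-L\xi_t\,dt+\sum_{e\in F}\varepsilon_e(t)L\varphi_e\,dt+dM_t$$

for a martingale $M$. Integrating, taking expectations and applying $L^+/T$ gives (4).

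Variation of constants gives the decomposition, with $N_t=\int_0^tP_{t-s}\,dM_s$. This device is standard for exclusion processes, see e.g. Nagy (2002). A swap on $e$ at time $s$ contributes the jump $-(b_e^TP_{t-s}g)(b_e^T\xi_{s-})$ to $g^TN_t$. This gives the jump bound and the left side of (6). The inequality in (6) follows from $(P_rg)^TLP_rg=-\frac12\frac{d}{dr}\|P_rg\|_2^2$.

Finally, let $w_j$ be orthonormal eigenvectors of $L$. Since $\int_0^\infty\lambda e^{-\lambda r}dr=1$ for $\lambda>0$,

$$\int_0^\infty|g^TP_rL\varphi_e|\,dr\le\sum_j|g^Tw_j|\,|w_j^T\varphi_e|\le\|g\|_2\|\varphi_e\|_2 .$$

Together with $|\varepsilon_e|\le\delta$ this proves (5). □

At a single node, (5) is too weak for our purpose, and we pass to the frequency domain. For $\omega>0$ let $u_e^\omega=(i\omega+L)^{-1}c_eb_e$, and define the *gain* $\Gamma$ of $F$ by

$$\Gamma^2=\max_v\Big(\sup_\omega\sum_{e\in F}|u_e^\omega(v)|\Big)\Big(\sum_{e\in F}\sup_\omega|u_e^\omega(v)|\Big). \tag{7}$$

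*Proposition 2.* (**Size of the drive**). If $\theta_e\le\delta'$ for all $e$, then $\int_0^TD_t(v)^2dt\le(\delta'\Gamma)^2T$ for every $v$ and every realization.

*Proof:* Set $\varepsilon_e=0$ outside $[0,T]$, which leaves $D_t$ unchanged for $t\le T$. The Fourier transform of $D_t(v)$ is then $\sum_eu_e^\omega(v)\hat\varepsilon_e(\omega)$, with negative frequencies given by conjugation. By Cauchy-Schwarz its squared modulus is at most

$$\Big(\sum_e|u_e^\omega(v)|\Big)\sum_e|u_e^\omega(v)|\,|\hat\varepsilon_e(\omega)|^2 .$$

Now apply Plancherel's identity and $\int\varepsilon_e^2\le\delta'^2T$. □

## 3. BIAS OF GOSSIP ALGORITHMS FOR U-STATISTICS

### 3.1 Estimating $U_n(v)$

By (4), a selective link acts as a battery of strength at most $\delta$. The difficulty is to show that a comparable strength can be sustained. A link can act only while its two ends hold different values, and its own action might make them agree almost always. We first show that the gain of a link or a node is small on every network.

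*Lemma 1.* (**Gain of a node**). If all links of $F$ share an endpoint $o$, then $\Gamma\le5\sqrt{\min(|F|,\ln n)}$.

*Proof:* Write $u_y^\omega$ for $u_e^\omega$ with $e=(o,y)$. Let $\tau$ be the hitting time of $o$ for the random walk with generator $-L$. For $s\in\{\omega,i\omega\}$ put $\psi_s(v)=\mathbb E_ve^{-s\tau}$ and $R_s=(s+L)^{-1}$. Since $\psi_s(o)=1$ and $(s+L)\psi_s$ vanishes off $o$,

$$R_s(y,o)=\psi_s(y)R_s(o,o),\qquad \frac1{R_s(o,o)}=s+\sum_{y\sim o}c_{oy}(1-\psi_s(y)).$$

Define

$$\mu_y(\omega)=\frac{c_{oy}(1-\psi_\omega(y))}{\omega},\qquad \mu(\omega)=1+\sum_{y\sim o}\mu_y(\omega)=\frac1{\omega R_\omega(o,o)} .$$

Each $\mu_y$ decreases to zero as $\omega\to\infty$. The constant eigenvector gives $R_\omega(o,o)\ge1/(n\omega)$, so $\mu\le n$.

As $R_{i\omega}$ is symmetric, $u_y^\omega(o)=c_{oy}(1-\psi_{i\omega}(y))R_{i\omega}(o,o)$. The spectral decomposition gives $|R_{i\omega}(o,o)|\le\sqrt2R_\omega(o,o)$. Also $|1-e^{-ia}|\le\min(a,2)\le\frac52(1-e^{-a})$ for $a\ge0$. Therefore $|u_y^\omega(o)|\le4\mu_y/\mu$.

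The vector $w=u_y^\omega-u_y^\omega(o)\psi_{i\omega}$ vanishes at $o$ and satisfies $(i\omega+L)w=-c_{oy}\mathbf 1_y$ elsewhere. Thus

$$w(v)=-c_{oy}\,\mathbb E_v\int_0^\tau e^{-i\omega t}\,1\{\text{the walk is at }y\text{ at time }t\}\,dt .$$

Its modulus is at most the probability $q_y(v)$ that the walk from $v$ first enters $o$ from $y$, where $q_y(o)=0$. We obtain

$$|u_y^\omega(v)|\le4\frac{\mu_y(\omega)}{\mu(\omega)}+q_y(v),\qquad\sum_yq_y(v)\le1 .$$

The first factor in (7) is therefore at most $5$. By monotonicity of $\mu$,

$$\sum_y\sup_\omega\frac{\mu_y}{\mu}\le\sum_y\int_0^\infty\frac{-\mu_y'}{\mu}\,d\omega\le\int_0^\infty\frac{-\mu'}{\mu}\,d\omega\le\ln n .$$

Each supremum is also at most one, so the second factor in (7) is at most $1+4\min(|F|,\ln n)$. □

Next we show that a small drive cannot make two nodes agree. The reason is that their average would then fluctuate as much as a single observation, which is more than (6) allows. The events $A_t$ in the statement are needed only in Subsection 3.2.

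*Lemma 2.* (**No clustering**). Let the data lie in $\{0,1\}$, with a fraction $\rho\in[1/7,1/4]$ of ones. Suppose that $\theta_e\le\eta/\Gamma$ for all $e$, where $\eta\le1/100$. Let $(A_t)$ be a jointly measurable family of events known at time zero, and put $\alpha=\overline{\mathbb E}[1_A]$. Then for all nodes $x\ne y$,

$$\overline{\mathbb E}\big[1_A\,X(x)(1-X(y))\big]\ge\frac{\alpha}{10}-6\eta-o(1). \tag{8}$$

*Proof:* We omit $o(1)$ terms. Take $\xi=X$ and write $\xi_t=\rho\mathbf 1+\tilde D_t+N_t$, where $\tilde D_t=D_t+P_t\xi_0-\rho\mathbf 1$. Proposition 2 gives $\overline{\mathbb E}[\tilde D(v)^2]\le\eta^2$. Since $A_t$ is known at time zero, $\mathbb E[1_{A_t}N_{t-r}]=0$. Hence $|\overline{\mathbb E}[1_A\xi(v)]-\rho\alpha|\le\eta$ and, uniformly in $r\in[0,T]$,

$$\frac1T\int_r^T\mathbb E[1_{A_t}\xi_{t-r}(v)]\,dt\le\rho\alpha+\eta . \tag{9}$$

Let $g=(\mathbf 1_x+\mathbf 1_y)/2$ and $S=g^T\xi$. For binary values and $e=(v,v')$ we have $(b_e^T\xi)^2\le\xi(v)+\xi(v')$. Insert this in the left side of (6), multiply by $1_{A_t}$, and average using (9). As $\|g\|_2^2=1/2$, this gives

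$$\overline{\mathbb E}[1_A(g^TN)^2]\le\frac{\rho\alpha+\eta}{2}\le0.13 .$$

Expanding $S^2=(\rho+g^T\tilde D+g^TN)^2$ and using Cauchy-Schwarz,

$$\overline{\mathbb E}[1_AS^2]\le\rho^2\alpha+2\rho\eta+\eta^2+2\eta\sqrt{0.13}+\frac{\rho\alpha+\eta}2\le\Big(\rho^2+\frac\rho2\Big)\alpha+2\eta .$$

For binary values, $\xi(x)(1-\xi(y))=\xi(x)+S-2S^2$. The left side of (8) is thus at least $(\rho-2\rho^2)\alpha-6\eta$. Finally, $\rho-2\rho^2\ge1/10$ on $[1/7,1/4]$. □

We apply this to a memoryless strategy. Put

$$\delta_*=\min\Big(\delta,\frac12,\frac1{100\,\Gamma}\Big). \tag{10}$$

---

**Algorithm 1** Valve

**Require:** Data in $\{0,1\}$ and an orientation of $F$.

**whenever** a clock of $e=(x,y)\in F$ rings, **do**

1. If the register concerned holds $1$ at $x$ and $0$ at $y$, cancel the swap with probability $\delta_*$.
2. Otherwise let it proceed.

---

Swapping equal values has no effect, so either endpoint can run the valve by inspecting only its own register.

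*Proposition 3.* (**Profile of the valve**). Let a fraction $\rho\in[1/7,1/4]$ of the data be ones. Under Algorithm 1,

$$\lim_{t\to\infty}\mathbb EX_t=\rho\mathbf 1+\Phi,\qquad\Phi=\sum_{e\in F}\bar\varepsilon_e\varphi_e,\qquad\frac{\delta_*}{25}\le\bar\varepsilon_e\le\delta_* , \tag{11}$$

and $\Phi$ does not depend on where the ones start.

*Proof:* As $\delta_*<1$, the process $X$ is an irreducible Markov chain on the placements of the ones. We have $\varepsilon_e=\delta_*X(x)(1-X(y))$. Now use (4) and Lemma 2, with $\alpha=1$ and $\eta=1/100$. □

Unless stated otherwise, the lower bounds below use $\lfloor n/4\rfloor$ ones, which gives $\rho\in[1/7,1/4]$, and the variance kernel

$$h(z,z')=(z-z')^2=z+z'-2zz',\qquad z,z'\in\{0,1\}. \tag{12}$$

*Theorem 1.* (**Bias of U1-gossip**). Let $I_F(v)=\sum_{e\in F}|\varphi_e(v)|$. For every network and every $F$,

$$\frac{\delta_*}{25}\,I_F(v)\le B(v)\le\delta\,I_F(v). \tag{13}$$

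For a single link, $B(v)\asymp\delta|\varphi_e(v)|$. If the links of $F$ share an endpoint, then

$$\frac{\delta\,I_F(v)}{\sqrt{\min(|F|,\ln n)}}\lesssim B(v)\le\delta\,I_F(v).$$

*Proof:* The upper bound is (4) with $f=h(Z_v,\cdot)$. For the lower bound, orient each link of $F$ so that $\varphi_e(v)\ge0$, and run the valve. By (11) and (12) the bias at $v$ tends to $(1-2Z_v)\Phi(v)$, which gives (13). The special cases follow from Lemma 1 and (10). □

The influence of a selective node on $v$ is thus measured by the electrical current from $v$ that passes through it. This is a version of the current-flow betweenness of Newman (2005).

### 3.2 Estimating $\bar U_n$

We start with the design that keeps one register fixed.

*Theorem 2.* (**Bias of averaged U1-gossip**). For every oriented $F$,

$$\frac{\|\Phi\|_1}{7}\le nB_1\le\delta\sum_{e\in F}\|\varphi_e\|_1 . \tag{14}$$

For a single link, $B_1\asymp\delta\|\varphi_e\|_1/n$.

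*Proof:* The upper bound is (13) summed over $v$. For the lower bound, put the ones where $\Phi$ is largest, which does not change $\Phi$. The bias tends to $-\frac2n\sum_vZ_v\Phi(v)$. The sum of the $j$ largest entries of $\Phi$ is concave in $j$, vanishes at $j=0$ and $j=n$, and has maximum $\|\Phi\|_1/2$. At $j=\rho n$ it is therefore at least $\rho\|\Phi\|_1/2\ge\|\Phi\|_1/14$. For a single link, $\delta_*\ge\delta/500$ by Lemma 1. □

In U2-gossip the estimates of individual nodes also have a bias of first order in $\Phi$, but it cancels in their mean. What remains is described by an exact identity. Let $H_t$ be the matrix with entries $h(X_t(u),Y_t(v))$.

*Proposition 4.* (**Bias identity**). For every strategy,

$$\mathbb E\hat U_T^{(2)}-\bar U_n=\frac1{2n}\sum_{e\in F}\overline{\mathbb E}\big[\theta_e\,b_e^TH\varphi_e+\theta_e'\,\varphi_e^THb_e\big]+o(1). \tag{15}$$

*Proof:* Consider the bounded process $\operatorname{tr}(L^+H_t)$. A swap of $X$ on $e$ changes it by $-b_e^THL^+b_e$, and a swap of $Y$ changes it by $-b_e^TL^+Hb_e$. Its drift is therefore

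$$-2\operatorname{tr}(L^+LH)+\sum_{e\in F}\big(\theta_e\,b_e^TH\varphi_e+\theta'_e\,\varphi_e^THb_e\big).$$

The expected time average of this drift is $o(1)$. Both registers hold permutations of the sample, so $\operatorname{tr}(L^+LH)=\operatorname{tr}H-\mathbf 1^TH\mathbf 1/n=\operatorname{tr}H-n\bar U_n$. □

Call $h$ of *variance type* if $h(z,z')=\|\chi(z)-\chi(z')\|^2$ for a map $\chi$ into a Hilbert space. Examples are (12) and Gini's kernel $|z-z'|$. Let $B_2^{\rm var}\le B_2$ be the worst bias over such kernels.

*Lemma 3.* (**Upper bounds for U2-gossip**). With $\Lambda$ as in (5),

$$nB_2\le\delta\sum_{e\in F}\|\varphi_e\|_1,\qquad nB_2\le2\Lambda\big(\Lambda+3\sqrt{\ln 2n}\big),\qquad nB_2^{\rm var}\le2\Lambda(\Lambda+1). \tag{16}$$

*Proof:* The two terms in (15) are symmetric, so we bound only $b_e^TH\varphi_e$. The entries of $b_e^TH$ lie in $[-1,1]$, which gives the first inequality.

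For the second, put $\lambda=\sqrt{\ln2n}$ and $\psi=\varphi_e/\|\varphi_e\|_2$. Obtain $g$ from $\psi$ by setting to zero the entries larger than $1/\lambda$ in modulus. Then $\|\psi-g\|_1\le\lambda$. For each node $a$, apply Proposition 1 to $\xi^a_t(v)=h(Z_a,Y_t(v))$. Since $\psi^T\mathbf 1=0$, we may center $\xi^a$ before replacing $\psi$ by $g$. This gives

$$|\psi^T\xi_t^a|\le\lambda+\Lambda+|g^TN_t^a|+o(1).$$

The martingale behind $\lambda g^TN^a_t$ has jumps at most $2$ in size and predictable quadratic variation at most $\lambda^2/2$. As $e^s-1-s\le2s^2$ for $|s|\le2$, its exponential supermartingale yields $\mathbb E\exp(\pm\lambda g^TN_t^a)\le e^{\lambda^2}$. Hence

$$\mathbb E\max_a|g^TN_t^a|\le\lambda^{-1}\ln\big(2ne^{\lambda^2}\big)=2\lambda .$$

Every entry of $H_t\varphi_e$ is one of the numbers $\varphi_e^T\xi_t^a$. So $\mathbb E|b_e^TH_t\varphi_e|\le2\|\varphi_e\|_2(\Lambda+3\lambda)+o(1)$, and (15) gives the second inequality.

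For a kernel of variance type and $e=(x,y)$,

$$b_e^TH\varphi_e=-2\Big\langle\chi(X(x))-\chi(X(y)),\ \sum_v\varphi_e(v)\chi(Y(v))\Big\rangle . \tag{17}$$

The first vector has norm at most one. The proofs of (5) and (6) use only $|f(z)-f(z')|\le1$, and apply unchanged to $f=\chi$. The second vector thus has expected norm at most $\|\varphi_e\|_2(\Lambda+1)+o(1)$, and the third inequality follows. □

The terms $\Lambda^2$ and $\Lambda$ correspond to two strategies. One sorts both registers in the same way. The other leaves $Y$ alone and aligns $X$ with its fluctuations.

*Lemma 4.* (**Lower bounds for U2-gossip**). For every oriented $F$,

$$nB_2^{\rm var}\ge2\|\Phi\|_2^2,\qquad nB_2^{\rm var}\gtrsim\delta_*\sum_{e\in F}\|\varphi_e\|_2 . \tag{18}$$

*Proof:* Run the valve on both registers, which then evolve independently. By (12), $\mathbb Eh(X_t(v),Y_t(v))\to2r(1-r)$ with $r=\rho+\Phi(v)$. Since $\mathbf 1^T\Phi=0$ and $\bar U_n=2\rho(1-\rho)$, the bias tends to $-2\|\Phi\|_2^2/n$.

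For the second bound take $\theta'=0$ and put $K_e(t)=\varphi_e^TY_t$. The law of $Y_t$ tends to the uniform law on placements, under which

$$\mathbb EK_e^2=\frac{n}{n-1}\rho(1-\rho)\|\varphi_e\|_2^2\ge\frac19\|\varphi_e\|_2^2,\qquad\mathbb EK_e^4\lesssim\|\varphi_e\|_2^4 .$$

To check the fourth moment, group the quadruples of nodes by their pattern of coincidences. The corresponding moment of $Y$ depends only on the pattern and lies in $[0,1]$. By inclusion-exclusion and $\mathbf 1^T\varphi_e=0$, its coefficient is a fixed linear combination of $\|\varphi_e\|_4^4$ and $\|\varphi_e\|_2^4$. The Paley-Zygmund inequality now gives a universal $p\in(0,1]$ with $\mathbb P(|K_e|\ge\|\varphi_e\|_2/6)\ge p$ under the uniform law.

By (17), $b_e^TH\varphi_e=2(X(y)-X(x))K_e$. Let $\theta_e=p\delta_*/3$ when this is positive, and $\theta_e=0$ otherwise. All terms of (15) are then nonnegative.

The path of $Y$ is independent of the clocks and cancellation coins of $X$. Revealing it at time zero therefore leaves the intensities of $X$ unchanged, and Lemma 2 applies to events determined by $Y$, with $\eta=p/300$. Apply it to $\{K_e\le-\|\varphi_e\|_2/6\}$ with the pair $(x,y)$, and to $\{K_e\ge\|\varphi_e\|_2/6\}$ with the pair $(y,x)$. It follows that $b_e^TH\varphi_e\ge\|\varphi_e\|_2/3$ for an expected fraction of time at least $p/10-12\eta-o(1)=0.06p-o(1)$. Inserting this in (15) finishes the proof. □

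*Theorem 3.* (**Bias of averaged U2-gossip**). Let $F=\{e\}$, so that $\Lambda=\delta\|\varphi_e\|_2$. On every network,

$$B_2^{\rm var}\asymp\frac{\Lambda+\Lambda^2}{n},\qquad B_2^{\rm var}\le B_2\lesssim\min\Big(B_1,\ \frac{\Lambda\sqrt{\ln n}+\Lambda^2}{n}\Big). \tag{19}$$

The logarithm is necessary: there are arbitrarily large networks with $\Lambda\le\sqrt2$ and $nB_2\gtrsim\sqrt{\ln n}$.

*Proof:* Since $\delta_*\ge\delta/500$, (19) follows from Lemmas 3 and 4 and Theorem 2.

For the example let $n=4^k-1$ with $k$ large, and let $\delta=1$. The data are the nonzero vectors of $\mathbb F_2^{2k}$. Let $h(z,z')=1$ if $z$ and $z'$ are distinct and orthogonal for a nondegenerate alternating form, and $h(z,z')=0$ otherwise. Say that $z$ *matches* $z'$ when $h(z,z')=1$. Each datum has the same number of matches, less than $n/2$. Any $k$ data have at least $2^k-1-k>k$ common matches.

The network consists of a node $x$, a clique $V_1$ of size $k$, and a clique $V_2$ on the remaining nodes, one of which is $y$. The links inside the cliques and the link $e=(x,y)$ have rate one. Each node of $V_1$ is joined to $x$ at rate $\gamma$ and to $y$ at rate $\gamma\sqrt k$. Solving $L\varphi_e=b_e$ shows that $\tilde\varphi=\varphi_e-\varphi_e(y)\mathbf 1$ equals $0$ on $V_2$, some $\beta\in(0,1]$ at $x$, and $\beta/(1+\sqrt k)$ on $V_1$, with $\beta\to1$ as $\gamma\to0$. Hence $\Lambda^2\le\|\tilde\varphi\|_2^2\le2$. Since $H$ has equal row sums, $b_e^TH\varphi_e=b_e^TH\tilde\varphi$.

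Take $\theta'=0$. Let $\theta_e=1$ when $X(x)$ matches every value in $Y(V_1)$, and $\theta_e=0$ otherwise. Then $(X,Y)$ is a finite Markov chain. As $\gamma\to0$ along a subsequence, its limit law converges to a stationary law of the chain with $\gamma=0$.

For $\gamma=0$ the sets $X(V_1)$ and $Y(V_1)$ are frozen. A common match of $Y(V_1)$ lies outside $X(V_1)$, so some common match eventually reaches $x$ and stays there. In each recurrent class, therefore, $\theta_e=1$, and $X(y)$ is uniform on $n-k-1$ data independently of $Y$. Thus $\mathbb Eh(X(y),Y(v))\le2/3$ for $v\in V_1$, and

$$\mathbb E\big[\theta_e\,b_e^TH\tilde\varphi\big]\ge\frac{k}{3(1+\sqrt k)}-1 .$$

By (15), $nB_2\gtrsim\sqrt k$ for a suitably small $\gamma>0$. □

Here $\|\varphi_e\|_2/c_e$ is the biharmonic distance between the ends of $e$, see Yi et al. (2018). On a ring with equal rates, $\varphi_e$ is a linear ramp of height $1-1/n$, so $B_1\asymp B_2\asymp1$ when $\delta=1$. On the complete graph with equal rates, $\varphi_e=b_e/n$, so $B_1\asymp B_2\asymp\delta/n^2$.

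By (19), two traveling registers are never more vulnerable to a link than one, up to a constant. This compares worst cases, and Theorem 2 used data that vary systematically over the network. For homogeneous data the order can be reversed.

*Proposition 5.* (**Independent data**). Let $F=\{e\}$, fix the kernel, and let the $Z_v$ be i.i.d. The worst asymptotic bias of $\hat U_T^{(1)}$ over strategies has expectation, over the sample, at most $3\Lambda\sqrt{\ln2n}/n\le3\sqrt{\ln(2n)/n}$. For Bernoulli$(1/5)$ data and the kernel (12), the valve gives $\hat U^{(2)}_T$ a bias of modulus $\gtrsim\Lambda^2/n$, with probability tending to one as $n\to\infty$.

*Proof:* By (4), the first bias is at most $\frac{2\delta}n\max_a|\sum_v\varphi_e(v)h(Z_v,Z_a)|$. Given $Z_a$, the variables $h(Z_v,Z_a)$ with $v\neq a$ are independent with a common mean. We may subtract this mean from every term, because $\mathbf 1^T\varphi_e=0$. The term $v=a$ is at most $\|\varphi_e\|_2$ in modulus. Hoeffding's lemma then bounds the expected maximum by $\|\varphi_e\|_2\big(1+\sqrt{\ln(2n)/2}\big)$, which gives the first claim.

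The first strategy in Lemma 4 works for every placement with $\rho\in[1/7,1/4]$. This gives the second claim. □

### 3.3 Many selective links in a planar grid

The preceding bounds are also sharp for large sets of links, provided these are spread out enough to keep the gain bounded.

*Theorem 4.* (**Planar grid**). Consider the $\ell\times\ell$ torus with unit rates, $n=\ell^2$ sufficiently large, and $\delta=1$. For $1\le k\le n^{2/5}$,

$$\max_{|F|=k}B_1\asymp\frac{k}{\sqrt n},\qquad\max_{|F|=k}B_2\asymp\frac{k^2\ln n}{n}. \tag{20}$$

*Proof:* Let $e$ be the horizontal link from $x$ to $x+(1,0)$. Start two walks at its ends, with common vertical steps and with independent horizontal steps until they meet. They meet after mean time $(\ell-1)/4$, so $\|\varphi_e\|_1\le\int_0^\infty\|P_tb_e\|_1dt\le\ell/2$.

For $\kappa\in\frac{2\pi}\ell\mathbb Z^2\cap(-\pi,\pi]^2$, the spatial Fourier coefficient $\sum_vu_e^\omega(v)e^{-i\kappa\cdot v}$ equals $e^{-i\kappa\cdot x}a_\omega(\kappa)$, where

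$$a_\omega(\kappa)=\frac{1-e^{-i\kappa_1}}{i\omega+4-2\cos\kappa_1-2\cos\kappa_2},\qquad a_\omega(0)=0 .$$

The case $\omega=0$ gives the coefficients of $\varphi_e$. Uniformly in $\omega$, we have $|a_\omega|\lesssim|\kappa|^{-1}$ and $|\nabla a_\omega|\lesssim|\kappa|^{-2}$. Parseval's identity gives $\|\varphi_e\|_2^2\lesssim\ln n$. Vertical links are symmetric, so the upper bounds in (20) follow from (14) and (16).

For the lower bounds, summation by parts in $\kappa_j$ gives

$$|1-e^{2\pi iz_j/\ell}|\,|u_e^\omega(x+z)|\lesssim\frac1n\sum_\kappa\frac{1}{\ell\,(|\kappa|+1/\ell)^2}\lesssim\frac{\ln n}{\ell},\qquad j=1,2 .$$

Hence $\sup_\omega|u_e^\omega(v)|\lesssim\ln n/\operatorname{dist}(v,x)$. By Lemma 1 this supremum is also at most $5$.

Choose $k$ parallel horizontal links with starting points $x_e$ in a square array, with $\lceil\sqrt k\rceil$ points per side and spacing $s=\lceil\sqrt k\ln n\rceil$. Any node is closer than $s/2$ to at most one of these points, and its reciprocal distances to the others sum to $O(\sqrt k/s)$. So $\Gamma\lesssim1$ and $\delta_*\gtrsim1$.

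The array fits within a distance $R\asymp k\ln n$ of the origin, and $R\le\ell^{0.9}$ for large $n$. For $0<|\kappa|\le1/R$, every $e^{-i\kappa\cdot x_e}$ has real part at least $\cos1$. By (11),

$$|\hat\Phi(\kappa)|\gtrsim k\,|\kappa_1|/|\kappa|^2 .$$

Taking $\kappa=(2\pi/\ell,0)$ gives $\|\Phi\|_1\gtrsim k\ell$. Parseval's identity gives $\|\Phi\|_2^2\gtrsim k^2\ln(\ell/R)\gtrsim k^2\ln n$. Now apply (14) and (18). □

## 4. CONCLUSION

A link that only declines swaps can bias the gossip computation of a U-statistic, and the size of the bias can be read off one electrical potential. Its value at a node governs U1-gossip, its $\ell_1$ norm governs the network average of U1-gossip, and its $\ell_2$ norm governs that of U2-gossip. In the first two cases a memoryless valve does as much harm, up to a constant, as an adversary who sees everything. A second traveling register can reduce the worst bias substantially, although a fixed register can be safer for i.i.d. data.

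Two questions are not settled here. For a selective node of large degree, the bounds of Theorem 1 differ by a factor of order up to $\sqrt{\ln n}$. For general sets of links, they match only when $\delta\Gamma\lesssim1$. Beyond that range the profile can saturate, and one may ask whether the linear constraints (4), together with $0\le\xi\le1$, still determine the worst bias up to a constant.
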